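\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{Stagnation of randomized average block coordinate descent with heavy-ball momentum for tensor least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tensor randomized average block coordinate descent with heavy-ball momentum, both parameters minimize the residual, so no single step is worse than the step without momentum. It is shown that the whole run can nevertheless be slower by almost the full condition number $\kappa$. Full-rank tensors of size polylogarithmic in $\kappa$ are constructed on which, with probability tending to one, the method without momentum reaches any fixed tolerance in $O(\log^5\kappa)$ iterations, whereas the method with momentum stagnates for $\kappa/\log^{O(1)}\kappa$ iterations. Up to the logarithmic factor, no longer delay is possible. Momentum also destroys the condition-free $O(1/k)$ bound of coordinate descent. A bound of this order is recovered when the scalar parameters are replaced by tubes and random restarts are added.
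\end{abstract}

\section{Introduction}

Consider the tensor least squares problem
\begin{equation}\label{eq:ls}
\min_{\cX}\|\cB-\cA*\cX\|_F^2,\qquad
\cA\in\mathbb R^{n_1\times n_2\times n_3},\quad \cB\in\mathbb R^{n_1\times p\times n_3},
\end{equation}
with the t-product of Kilmer and Martin \cite{KM}. Throughout, $\operatorname{bcirc}(\cA)$ has full column rank, $\cX_{LS}$ is the solution, and $\cE^{(k)}=\cA*(\cX_{LS}-\cX^{(k)})$ is the error of the $k$-th iterate.

For matrices, Leventhal and Lewis \cite{LL} proved that randomized coordinate descent converges linearly. Nesterov \cite{N12} gave bounds of order $1/k$ for convex problems, and Lu and Xiao \cite{LX} gave such bounds in terms of the initial distance to the solution. The latter do not involve the smallest singular value, so they remain informative for ill-conditioned problems with solutions of moderate size.

Loizou and Richt\'arik \cite{LR} added Polyak's heavy-ball momentum \cite{P} to randomized solvers, and Zeng, Han, Su and Xie \cite{ZHSX} chose its parameters by a two-dimensional projection. For \eqref{eq:ls}, Ji, Ke and Yin \cite{JKY} introduced the tensor randomized average block coordinate descent (tRABCD) method and its minimal residual momentum version (tRABCD-HB). For a partition $\{\tau_j\}_{j=1}^q$ of the lateral slices, put
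\[
K=\|\cA\|_F^2\max_j\frac{\|\operatorname{bcirc}(\cA_{:,\tau_j,:})\|_2^2}{\|\cA_{:,\tau_j,:}\|_F^2},
\qquad \kappa=\frac{K}{\sigma_{\min}^2(\operatorname{bcirc}(\cA))}.
\]
By \cite[Theorems 2.2 and 3.1]{JKY}, both methods satisfy
\begin{equation}\label{eq:linear}
\mathbb E\|\cE^{(k)}\|_F^2\le(1-1/\kappa)^k\|\cE^{(0)}\|_F^2 .
\end{equation}
The bound for tRABCD-HB carries a further factor that is at most one and depends on the iterates. Zeng, Cai, Han and Xie \cite{ZCHX} proved a similar improvement for randomized CGLS, which generates the same iterates when it samples the same blocks.

These analyses compare two steps taken from the same point. They do not compare the two runs. We ask how much longer a run can take when the momentum is switched on.

Several limits of momentum are known. The results of Kidambi et al.\ \cite{KNJK}, Goujaud, Taylor and Dieuleveut \cite{GTD}, and Ma and Zhang \cite{MZ} concern parameters fixed in advance. Closest to our question is the work of Knyazev and Lashuk \cite{KL}, who showed that locally optimal conjugate gradients can be as slow as steepest descent if an adversary changes the preconditioner at every step. We know of no earlier result in which minimal residual momentum is much slower than no momentum.

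We prove that the slowdown can be $\kappa/\log^{O(1)}\kappa$, on a fixed tensor, under the sampling rule of \cite{JKY}, and with probability tending to one. By \eqref{eq:linear} this is optimal up to the logarithmic factor. The same construction shows that tRABCD-HB has no condition-free bound of order $k^{-b}$ for any $b>0$, even if the constant may be polynomial in the dimensions. The proof exploits the fact that all Fourier slices share the same two scalar parameters. Accordingly, we also show that a variant with tubal parameters and random restarts has a condition-free $O(1/k)$ bound.

Section \ref{sec:methods} recalls the two methods and the bound without momentum. Section \ref{sec:main} contains the construction and the main theorem. The tubal variant is analyzed in Section \ref{sec:tubal}, a $3\times3\times2$ example is worked out in Section \ref{sec:example}, and Section \ref{sec:con} concludes.

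\section{Tensor randomized average block coordinate descent methods}\label{sec:methods}

At iteration $k$, a block $\tau_j$ is drawn independently with probability $w_j=\|\cA_{:,\tau_j,:}\|_F^2/\|\cA\|_F^2$. The block gradient $\mathcal Z_k$ equals $(\cA_{:,\tau_j,:})^T*\cE^{(k)}$ on the horizontal slices in $\tau_j$ and is zero elsewhere. Put
\[
\mathcal U_k=\cA*\mathcal Z_k,\qquad \mathcal D_k=\cE^{(k)}-\cE^{(k-1)},\qquad \mathcal D_0=\mathcal O .
\]
The tRABCD-HB iteration is $\cX^{(k+1)}=\cX^{(k)}+\alpha_k\mathcal Z_k+\beta_k(\cX^{(k)}-\cX^{(k-1)})$, that is,
\begin{equation}\label{eq:hb}
\cE^{(k+1)}=\cE^{(k)}-\alpha_k\mathcal U_k+\beta_k\mathcal D_k .
\end{equation}
The real numbers $\alpha_k,\beta_k$ minimize $\|\cE^{(k+1)}\|_F$, and $\beta_k=0$ when $\mathcal U_k$ and $\mathcal D_k$ are linearly dependent \cite[Algorithm 3]{JKY}. If $\mathcal Z_k=\mathcal O$, the value of $\alpha_k$ is immaterial. The tRABCD method always takes $\beta_k=0$ and minimizes over $\alpha_k$.

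By induction, $\cE^{(k)}\perp\mathcal D_k$. This gives three properties of tRABCD-HB.
\begin{itemize}
\item[(P1)] $\cE^{(k+1)}$ is the orthogonal projection of $\cE^{(k)}$ onto $\operatorname{span}\{\mathcal U_k,\mathcal D_k\}^\perp$. In particular, $\|\mathcal D_{k+1}\|_F^2=\|\cE^{(k)}\|_F^2-\|\cE^{(k+1)}\|_F^2$.
\item[(P2)] If $\mathcal Z_k=\mathcal O$, then $\mathcal D_{k+1}=\mathcal O$. We call such a step a \emph{restart}.
\item[(P3)] If $\mathcal U_k\perp\mathcal D_k$, the step is the tRABCD step.
\end{itemize}

For $\omega^{n_3}=1$, let $A(\omega)=\sum_l\cA_{:,:,l}\,\omega^{l-1}$ be the Fourier slices of $\cA$, and define $B(\omega)$, $E_k(\omega)$ and $D_k(\omega)$ in the same way. The t-product acts slice by slice, and the singular values of $\operatorname{bcirc}(\cA)$ are those of the matrices $A(\omega)$. We write
\[
\|E_k\|^2=\sum_\omega\|E_k(\omega)\|_F^2=n_3\|\cE^{(k)}\|_F^2 ,
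\]
and define $\|D_k\|$ likewise.

We call $\cA$ \emph{balanced} if $\|\cA\|_F=1$, each block is one lateral slice, and the $j$-th column of $A(\omega)$ has norm $\sqrt{w_j}$ for every $\omega$. Then $K=1$. A tRABCD step has $\alpha_k=1/w_j$ and projects every $E_k(\omega)$ onto the orthogonal complement of the $j$-th column. Thus tRABCD is exact coordinate descent on a balanced tensor, and the following standard bound (cf.\ \cite{LX}) applies.

\begin{theorem}\label{thm:base}
Let $\cA$ be balanced and $w_{\min}=\min_jw_j$. Then tRABCD satisfies
\[
\mathbb E\|\cE^{(k)}\|_F^2\le\frac1{2k}\Bigl(\|\cX^{(0)}-\cX_{LS}\|_F^2+\|\cE^{(0)}\|_F^2/w_{\min}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $z_j=\|(\cA_{:,j,:})^T*\cE^{(k)}\|_F^2$. In conditional expectation, one step changes $\|\cX^{(k)}-\cX_{LS}\|_F^2$ by $-2\|\cE^{(k)}\|_F^2+\sum_jz_j/w_j$, and changes $\|\cE^{(k)}\|_F^2$ by $-\sum_jz_j$. Hence $\|\cX^{(k)}-\cX_{LS}\|_F^2+\|\cE^{(k)}\|_F^2/w_{\min}$ decreases in conditional expectation by at least $2\|\cE^{(k)}\|_F^2$. Sum over the iterations and use that $\|\cE^{(k)}\|_F$ is nonincreasing.
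\end{proof}

\section{Stagnation of the method with heavy-ball momentum}\label{sec:main}

In this section $m$ is a multiple of $6$ that exceeds a suitable absolute constant, and
\[
\eps=2^{-m/6},\qquad \eta\in[\eps,1],\qquad \nu=\eps/\sqrt\eta,\qquad L=m^8,\qquad n=2L+2 .
\]
The number $\eta$ will be the tolerance. Note that $\eps\le\nu\le\sqrt\eps$. Take $n_1=n_2=m+4$, $n_3=n$, $p=1$ and $\cX^{(0)}=\mathcal O$.

Denote the standard basis of $\mathbb R^{m+4}$ by $h,f_0,f_1,\dots,f_m,r,s$, and define the unit vectors
\[
c_+=\sqrt{1-2\eps^2}\,f_0+\eps r+\eps s,\qquad
c_-=\sqrt{\frac{1-\eps^2-\nu^2}{m}}\,\sum_{i=1}^mf_i+\eps r+\nu s .
\]
Let
\[
c(\omega)=\frac{1+\omega}2\,c_++\frac{1-\omega}2\,c_-,\qquad
C(\omega)=[\,h,f_0,f_1,\dots,f_m,r,c(\omega)\,].
\]
Each lateral slice is a block, and the blocks are named $h,f_0,\dots,f_m,r,c$ after these columns. Their probabilities are
\[
w_c=m^{-3},\qquad w_r=m^{-4},\qquad w_{f_0}=\tfrac14,\qquad w_{f_1}=\dots=w_{f_m}=\tfrac1{8m},
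\]
and $w_h\ge\frac12$ is the remainder. Let $\zeta(\omega)=s^Tc(\omega)$, and set
\begin{equation}\label{eq:data}
A(\omega)=C(\omega)\operatorname{diag}(w)^{1/2},\qquad
B(1)=r,\qquad
B(\omega)=\frac1n\Bigl(r-\frac{\eps}{\overline{\zeta(\omega)}}\,s\Bigr)\quad(\omega\ne1).
\end{equation}
These slices are conjugate symmetric, so $\cA$ and $\cB$ are real. Only the first two frontal slices of $\cA$ are nonzero.

The mechanism is as follows. At first only the slice $\omega=1$ moves. It has two nearly parallel columns, $f_0$ and $c_+$, and the momentum takes a long step along their difference. This step transfers a fixed part of the error to the direction $s$, which is almost orthogonal to every column. Removing that part quickly would require further long steps. However, the first draw of $r$ activates the other slices, which must use the same $\alpha_k$ and $\beta_k$, and they do not admit long steps.

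\subsection{Convergence analysis}

We begin with the size of the data. Since $(1+\bar\omega)(1-\omega)$ is purely imaginary, $\|c(\omega)\|=1$ and $4|\zeta(\omega)|^2=\eps^2|1+\omega|^2+\nu^2|1-\omega|^2$. Hence $\cA$ is balanced, and
\begin{equation}\label{eq:zeta}
\eps\le|\zeta(\omega)|\le\nu,\qquad
|\zeta(\omega)|\ge\tfrac\nu2|1-\omega|,\qquad
|1-\omega|\ge\tfrac4n\quad(\omega\ne1).
\end{equation}

\begin{lemma}\label{lem:size}
Every $A(\omega)$ is invertible, and
\[
\eps^{-2}\le\kappa\le9m^4\eps^{-2},\qquad
\sum_{\omega\ne1}|s^TB(\omega)|^2\le\frac\eta3,\qquad 1\le\|E_0\|^2\le2 .
\]
If $\eta=\eps$, then also $\|\cX_{LS}\|_F^2\le m^4n^3\|\cE^{(0)}\|_F^2$.
\end{lemma}

\begin{proof}
We have $C^{-1}=I-(c-s)s^T/\zeta$, so $1/|\zeta|\le\|C^{-1}\|_2\le3/|\zeta|$. Together with $\zeta(1)=\eps$ and $m^{-4}\le w_j\le1$, this gives the bounds on $\kappa$. By \eqref{eq:zeta},
\[
\sum_{\omega\ne1}|s^TB(\omega)|^2\le\frac{\eps^2}{n^2\nu^2}\sum_{l=1}^{n-1}\frac1{\sin^2(\pi l/n)}=\eta\,\frac{n^2-1}{3n^2}.
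\]
The bounds on $\|E_0\|$ follow because $E_0=B$. If $\eta=\eps$, then $|\zeta(\omega)|^2\ge4\eps/n^2$ for $\omega\neq1$, and so
\[
\|C(\omega)^{-1}B(\omega)\|\le n^{-1}\bigl(1+3\eps/|\zeta(\omega)|^2\bigr)\le n .
\]
For $\omega=1$ this norm is $1$. Sum the squares and divide by $w_{\min}=m^{-4}$.
\end{proof}

For tRABCD-HB, put $g_k(\omega)=c(\omega)^*E_k(\omega)$. A time $k$ is called \emph{clean} if $D_k=0$ and every $E_k(\omega)$ is a multiple of $s$. The right-hand side and all other columns are orthogonal to $h$, so every draw of $h$ is a restart. The next lemma describes the transfer of error to $s$.

\begin{lemma}\label{lem:first}
Let $k_0-1$ be the number of draws up to and including the first $r$. With probability at least $1-321/m$, the time $k_0$ is clean and
\begin{equation}\label{eq:g0}
g_{k_0}(1)=-\eps/2,\qquad g_{k_0}(\omega)=-\eps/n\quad(\omega\ne1).
\end{equation}
\end{lemma}

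\begin{proof}
For $\omega\ne1$, the vector $B(\omega)$ is orthogonal to every column except $r$. These slices therefore do not move before $r$ is drawn. Until then, $E_k(1)$ stays in $r+\Pi$, where
\[
\Pi=\operatorname{span}\{f_0,c_+\}=\operatorname{span}\{f_0,r+s\}.
\]

Suppose that the consecutive draws $f_0,h,c,f_0,h$ occur before the first $r$. After the first two of them, $E_k(1)\perp f_0$ and $D_k=0$. If the gradient of $c$ vanishes, then $E_k(1)\perp\Pi$ already. Otherwise the third step moves along $c_+$ and makes the gradient of $f_0$ nonzero. By (P1), the fourth step then gives $E_k(1)\perp\Pi$. In both cases the five draws end with $E_k(1)=(r-s)/2$ and $D_k=0$.

Nothing moves now until $r$ is drawn. By (P3), that draw removes the $r$-coordinate in every slice. If the next draw is not $c$, it is a restart, and we reach a clean time at which \eqref{eq:g0} holds.

Split the draws into consecutive groups of five. A group equals $f_0,h,c,f_0,h$ with probability at least $m^{-3}/64$, and contains $r$ with probability at most $5m^{-4}$. The total failure probability is therefore at most $320/m+m^{-3}$.
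\end{proof}

Clean times and restarts then recur regularly.

\begin{lemma}\label{lem:recur}
With probability at least $1-1/m$, the $\eps^{-2}$ draws after time $k_0$ have the following properties.
\begin{itemize}
\item[(a)] Any $m/2$ consecutive draws contain $h$.
\item[(b)] Among any $L$ consecutive draws, at least one ends at a clean time.
\end{itemize}
\end{lemma}

\begin{proof}
Since $k_0$ is a stopping time, these draws are independent with law $w$. Property (a) fails with probability at most $\eps^{-2}2^{-m/2}=\eps$.

For (b), consider a string that consists of $h,r$, then $m^2$ draws that avoid $c$ and contain each of $f_0,\dots,f_m$, and finally $h$. Its first draw is a restart, and all its columns are standard basis vectors. By induction, (P2) or (P3) applies to each later draw, which sets the corresponding coordinate to zero in every slice and changes nothing else. The string therefore ends at a clean time.

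A given window of $m^2+3$ draws is such a string with probability at least
\[
\tfrac14m^{-4}\bigl(1-m^{-1}-(m+1)e^{-m/8}\bigr)\ge m^{-4}/8 .
\]
Any $L$ consecutive draws contain $m^6/2$ disjoint windows. Hence (b) fails with probability at most $\eps^{-2}e^{-m^2/16}$.
\end{proof}

The main estimate says that little can happen between two nearby clean times. It uses finite propagation speed, as in the classical lower bounds for first-order methods \cite{N04}, here along the tubes.

\begin{lemma}\label{lem:cycle}
Let $k<k'\le k+L$ be clean times. Suppose that any $m/2$ consecutive draws between them contain $h$, and that
\begin{equation}\label{eq:range}
\frac{\eps}{2n}\le|g_k(\omega)|\le\eps\qquad\text{for all }\omega .
\end{equation}
Then $|g_{k'}(\omega)-g_k(\omega)|\le9n^6\nu^2\eps$ for all $\omega$.
\end{lemma}

\begin{proof}
Write $E_l(\omega)=E_k(\omega)+C(\omega)x_l(\omega)$, and let $e_j$ be the coordinate vector of block $j$. As $k$ is clean, $x_k=x_{k-1}=0$ and $C^*E_k=g_ke_c$. If block $j$ is drawn at iteration $l$, then \eqref{eq:hb} reads
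\[
x_{l+1}=x_l-\alpha_lw_j\,e_je_j^T\bigl(g_ke_c+C^*Cx_l\bigr)+\beta_l(x_l-x_{l-1}).
\]
The entries of $C^*C$ are linear combinations of $\omega^{-1},1,\omega$, and $\alpha_l,\beta_l$ do not depend on $\omega$. By induction, for $l\le k'$ each entry of $x_l(\omega)$ is $g_k(\omega)$ times a Laurent polynomial with exponents in $[-L,L]$.

Fix $k<l\le k'$, and let $d_l(\omega)=g_k(\omega)\varphi(\omega)$ be the $c$-entry of $x_l-x_{l-1}$. Since $n=2L+2$, we have $\sum_\omega\omega^{L+1}\varphi(\omega)=0$. Thus $|\varphi(1)|\le\sum_{\omega\ne1}|\varphi(\omega)|$, and \eqref{eq:range} gives
\begin{equation}\label{eq:dc}
|d_l(1)|\le2n\sum_{\omega\ne1}|d_l(\omega)| .
\end{equation}

The vector $x_l-x_{l-1}$ is supported on the blocks drawn since the last restart, and there are fewer than $m/2$ of these. So for at least $m/2$ indices $i\ge1$, the $f_i$-coordinate of $D_l(\omega)$ comes from $d_l(\omega)c(\omega)$ alone. By \eqref{eq:zeta}, for $\omega\ne1$,
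\[
\|D_l(\omega)\|^2\ge\frac m2\cdot\frac{1-\eps^2-\nu^2}m\cdot\frac{|1-\omega|^2}4\,|d_l(\omega)|^2\ge\frac{|d_l(\omega)|^2}{n^2}.
\]
Combining this with \eqref{eq:dc} and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:short}
\sum_\omega|d_l(\omega)|\le3n^{5/2}\|D_l\| .
\end{equation}

Let $\xi(\omega)=\sum_{k<l\le k'}d_l(\omega)$ and $S=\sum_\omega|\xi(\omega)|$. By (P1), the identity $C^*E_k=g_ke_c$ and \eqref{eq:range},
\[
\sum_{k<l\le k'}\|D_l\|^2=\|E_k\|^2-\|E_{k'}\|^2\le2\sum_\omega|g_k(\omega)|\,|\xi(\omega)|\le2\eps S .
\]
Summing \eqref{eq:short} over $l$ now gives $S\le3n^{5/2}\sqrt{2L\eps S}\le3n^3\sqrt{\eps S}$, so $S\le9n^6\eps$.

Finally, only the column $c$ has an $s$-coordinate, and both times are clean. Hence $E_{k'}=E_k+\zeta\xi s$ and $g_{k'}=g_k+|\zeta|^2\xi$. The claim follows from $|\zeta|\le\nu$.
\end{proof}

\begin{theorem}\label{thm:main}
For the problem \eqref{eq:data} we have $m\le3\log_2\kappa$, and the following statements hold.
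\begin{itemize}
\item[(i)] With probability at least $1-e^{-m}$, tRABCD satisfies
\[
\|\cE^{(k)}\|_F^2\le\eta\,\|\cE^{(0)}\|_F^2\qquad\text{for all }k\ge m^5 .
\]
\item[(ii)] With probability at least $1-322/m$, tRABCD-HB satisfies
\[
\|\cE^{(k)}\|_F^2\ge\tfrac1{32}\|\cE^{(0)}\|_F^2\qquad\text{for all }k\le\eta\kappa/m^{61}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The bound on $m$ follows from $\kappa\ge\eps^{-2}=2^{m/3}$.

(i) Let $T$ be the number of draws up to and including the first $r$. Then $T\le m^5$ with probability at least $1-e^{-m}$. Before that draw the slices $\omega\ne1$ do not move. In the slice $\omega=1$, each earlier step is an orthogonal projection that moves the vector $r$ by at most $\eps$. Hence $\|E_{T-1}(1)-r\|\le T\eps$, and so $\|E_T(1)\|\le T\eps$. Lemma \ref{lem:size} gives
\[
\|E_T\|^2\le m^{10}\eps^2+\eta/3\le\eta\le\eta\|E_0\|^2 .
\]
The error does not increase afterwards.

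(ii) Assume the events of Lemmas \ref{lem:first} and \ref{lem:recur}, and let $M=\lfloor1/(18n^7\nu^2)\rfloor$. Since $ML\le\eps^{-2}$, there are clean times $k_0<k_1<\dots<k_M$ with gaps at most $L$. We claim that for $i\le M$ and all $\omega$,
\[
|g_{k_i}(\omega)-g_{k_0}(\omega)|\le9i\,n^6\nu^2\eps\le\frac\eps{2n}.
\]
If this holds for $i$, then \eqref{eq:g0} implies \eqref{eq:range} at time $k_i$, and Lemma \ref{lem:cycle} gives the claim for $i+1$.

In particular $|g_{k_M}(1)|\ge\eps/4$. Since $k_M$ is clean and $\zeta(1)=\eps$, we get
\[
\|E_{k_M}\|^2\ge|g_{k_M}(1)|^2/\eps^2\ge\tfrac1{16}\ge\tfrac1{32}\|E_0\|^2 .
\]
The same bound holds at all earlier times. Finally, $n\le3m^8$ and Lemma \ref{lem:size} give
\[
k_M\ge M+1\ge\frac{\eta}{18n^7\eps^2}\ge\frac{\eta\kappa}{162\,m^4n^7}\ge\frac{\eta\kappa}{m^{61}}. \qedhere
\]
\end{proof}

\begin{remark}
Take $\eta=1/m$. With probability tending to one, any fixed tolerance below $1/32$ costs $O(\log^5\kappa)$ iterations without momentum and $\Omega(\kappa/\log^{62}\kappa)$ iterations with it. By \eqref{eq:linear}, $O(\kappa)$ iterations always suffice in expectation. The worst-case slowdown is therefore $\kappa^{1-o(1)}$. In particular, the $O(\sqrt\kappa)$ count for one block, where the method is CGLS, does not extend to general partitions.
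\end{remark}

At the other end of the range of $\eta$, the solution has moderate norm. This rules out an analogue of Theorem \ref{thm:base}.

\begin{theorem}\label{thm:nofree}
There are no constants $a,b,\gamma>0$ such that tRABCD-HB satisfies
\[
\mathbb E\|\cE^{(k)}\|_F^2\le\frac{\gamma}{k^b}\Bigl(\frac{n_1n_2n_3}{w_{\min}}\Bigr)^a\Bigl(\|\cX^{(0)}-\cX_{LS}\|_F^2+\|\cE^{(0)}\|_F^2\Bigr)
\]
for all balanced tensors, all right-hand sides and all $k\geq1$.
\end{theorem}

\begin{proof}
Take $\eta=\eps$ and $k=\lfloor2^{m/6}/m^{61}\rfloor\le\eta\kappa/m^{61}$. By Theorem \ref{thm:main}, the left side is at least $\|\cE^{(0)}\|_F^2/64$. By Lemma \ref{lem:size}, the right side is at most $m^{O(1)}2^{-bm/6}\|\cE^{(0)}\|_F^2$. Let $m\to\infty$.
\end{proof}

\section{A variant with tubal parameters}\label{sec:tubal}

Lemma \ref{lem:cycle} depends on $\alpha_k$ and $\beta_k$ being the same in all Fourier slices. This suggests minimizing over tensor coefficients instead, as in Algorithm \ref{alg:tubal}. Tubal coefficients appear in the tensor conjugate gradient method of Kilmer et al.\ \cite{KBHH}, and a related orthogonalization of consecutive directions appears in the two-subspace method of Needell and Ward \cite{NW}. What matters here is that the search spaces no longer depend on the residual.

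\begin{algorithm}[H]
\caption{Block coordinate descent with tubal momentum and random restarts}\label{alg:tubal}
\begin{algorithmic}[1]
\REQUIRE $\cA$, $\cB$, $\cX^{(0)}$, a partition $\{\tau_j\}_{j=1}^q$, a restart probability $\rho\in(0,1]$.
\STATE $\mathcal R=\cB-\cA*\cX^{(0)}$, $\mathcal P=\mathcal O$, $\mathcal V=\mathcal O$.
\FOR{$k=0,1,2,\ldots$}
\STATE Draw $\tau=\tau_j$ with probability $w_j$, and compute $\mathcal G=\mathcal V^\dagger*\cA_{:,\tau,:}$.
\STATE $\mathcal P\leftarrow\mathcal I_{:,\tau,:}-\mathcal P*\mathcal G$ and $\mathcal V\leftarrow\cA_{:,\tau,:}-\mathcal V*\mathcal G$.
\STATE $\mathcal C=\mathcal V^\dagger*\mathcal R$, \ $\cX^{(k+1)}=\cX^{(k)}+\mathcal P*\mathcal C$, \ $\mathcal R\leftarrow\mathcal R-\mathcal V*\mathcal C$.
\STATE Independently with probability $\rho$, set $\mathcal P=\mathcal O$ and $\mathcal V=\mathcal O$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

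The algorithm maintains $\mathcal V=\cA*\mathcal P$ and $\mathcal V^T*\mathcal R=\mathcal O$. In each Fourier slice, a step therefore minimizes the residual over the sum of the ranges of the old $\mathcal V$ and the drawn block. Its decrease is at least that of a tRABCD step, so the one-step argument behind \eqref{eq:linear} still applies. When each block is one lateral slice, $\mathcal V^\dagger$ requires only a normalization in each Fourier slice. An iteration then costs $O((n_1+n_2)pn_3)$ operations, as for tRABCD-HB.

The next proof adapts the telescoping argument behind the $O(d/k)$ bound of Evron et al.\ \cite{EMWSS} for independent projections in dimension $d$.

\begin{theorem}\label{thm:tubal}
For every problem \eqref{eq:ls} and every partition, Algorithm \ref{alg:tubal} satisfies
\[
\mathbb E\|\cE^{(k)}\|_F^2\le\frac{2n_2K}{\rho^2k}\|\cX^{(0)}-\cX_{LS}\|_F^2+e^{-\rho k/8}\|\cE^{(0)}\|_F^2 .
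\]
\end{theorem}

\begin{proof}
Fix $\omega$. Let $A=A(\omega)$ have column blocks $A_j$, and let $Q$ and $Q_j$ be the orthogonal projectors onto the ranges of $A$ and $A_j$. The restarts in step 6 divide the run into cycles. The $i$-th cycle multiplies $E_k(\omega)$ by a product $M_i$ of orthogonal projectors that commute with $Q$. The $M_i$ are independent and identically distributed. Put
\[
G_i=M_i\cdots M_1,\qquad \phi_i=\mathbb E\|G_iQ\|_F^2,\qquad \psi_i=\sum_jw_j\,\mathbb E\|G_iQ_j\|_F^2 .
\]
Then $\phi_0=n_2$, and $\psi_i$ is nonincreasing.

Write $G_{i+1}=GM_1$, where $G$ has the law of $G_i$ and is independent of $M_1$. We always have $\|GM_1Q\|_F=\|GQM_1\|_F\le\|GQ\|_F$. With probability $\rho w_j$, the first cycle is a single step on block $j$. In that case $M_1=I-Q_j$, and
\[
\|GM_1Q\|_F^2=\|GQ\|_F^2-\|GQ_j\|_F^2 .
\]
Hence $\phi_{i+1}\le\phi_i-\rho\psi_i$, and summation gives $\psi_i\le n_2/(\rho(i+1))$. Since $\|A_j\|_2^2\le Kw_j$,
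\[
\mathbb E\|G_iA\|_F^2\le\sum_j\|A_j\|_2^2\,\mathbb E\|G_iQ_j\|_F^2\le\frac{n_2K}{\rho(i+1)} .
\]
Summing over $\omega$, the expected value of $\|\cE\|_F^2$ after $i$ cycles is at most the last quantity times $\|\cX^{(0)}-\cX_{LS}\|_F^2$.

Take $i=\lfloor\rho k/2\rfloor$. By the Chernoff bound, $k$ iterations complete fewer than $i$ cycles with probability at most $e^{-\rho k/8}$. The result follows because the error is nonincreasing.
\end{proof}

The guarantees of the three methods are collected in Table \ref{tab:summary}.

\begin{table}[H]
\centering
\caption{Convergence guarantees on balanced tensors.}\label{tab:summary}
\begin{tabular}{lcl}
\toprule
Method & Linear factor & Condition-free rate\\
\midrule
tRABCD & $1-1/\kappa$ & $O(1/k)$ (Theorem \ref{thm:base})\\
tRABCD-HB & $1-1/\kappa$ & no polynomial bound (Theorem \ref{thm:nofree})\\
Algorithm \ref{alg:tubal} & $1-1/\kappa$ & $O(n_2/k)$ for fixed $\rho$ (Theorem \ref{thm:tubal})\\
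\bottomrule
\end{tabular}
\end{table}

\section{A small example}\label{sec:example}

The tensors of Section \ref{sec:main} grow with $\kappa$. A fixed size is already enough for momentum to square the iteration count.

\begin{example}\label{ex:small}
Let $0<\lambda\le\delta\le1/4$, $\eps^2=\lambda/1000$ and $\nu=\sqrt{1-\eps^2}$. Let $f,r,s$ be the standard basis of $\mathbb R^3$, and take $n_3=2$, $p=1$ and $\cX^{(0)}=\mathcal O$. Put
\[
c_+=\sqrt{1-2\eps^2}\,f+\eps r+\eps s,\qquad c_-=\eps r+\nu s,\qquad
(w_f,w_r,w_c)=(1-\lambda-\delta\lambda,\ \delta\lambda,\ \lambda),
\]
and define
\[
A(\pm1)=[\,f,r,c_\pm\,]\operatorname{diag}(w)^{1/2},\qquad B(1)=r,\qquad B(-1)=\tfrac12(r-\eps s/\nu).
\]
\end{example}

\begin{theorem}\label{thm:small}
In Example \ref{ex:small}, $1000\le\kappa\lambda^2\le1502$, and tRABCD satisfies
\[
\mathbb E\|\cE^{(k)}\|_F^2\le\frac{2}{\delta\lambda k}\|\cE^{(0)}\|_F^2 .
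\]
With probability at least $1-2\delta$, tRABCD-HB satisfies $\|\cE^{(k)}\|_F^2\ge\frac1{48}\|\cE^{(0)}\|_F^2$ for all $k\le\delta/(10\lambda^2)$.
\end{theorem}

Thus, for fixed $\delta$, the method needs $O(\sqrt\kappa)$ iterations without momentum and $\Omega(\kappa)$ iterations with it.

\begin{proof}
The rows of $[f,r,c_+]^{-1}$ have squared norms $\eps^{-2}-1$, $2$ and $\eps^{-2}$, and those of $[f,r,c_-]^{-1}$ have squared norms at most $2$. Dividing by the $w_j$ gives the bounds on $\kappa$. Direct computation gives $1\le\|E_0\|^2\le3/2$ and $\|\cX_{LS}\|_F^2\le2\|\cE^{(0)}\|_F^2/(\delta\lambda)$. The bound for tRABCD follows from Theorem \ref{thm:base}.

Let $N=\lfloor\delta/(10\lambda^2)\rfloor$, and call a draw of $c$ or $r$ \emph{rare}. We assume that the first rare draw is $c$, that the first $N$ draws contain at most $1/\lambda$ rare ones, and that each of these is followed by $f,f$. These conditions fail with probabilities at most $\delta$, $2N\lambda^2$ and $8N\lambda^2$, whose sum is at most $2\delta$.

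The run then consists of triples $c,f,f$ and $r,f,f$. Between them, $E_k\perp f$, $D_k=0$, and nothing moves. Put $g_\pm=c_\pm^TE_k(\pm1)$ and $y_\pm=r^TE_k(\pm1)$. By (P1), a triple $c,f,f$ projects the pair $(E_k(1),E_k(-1))$ onto the orthogonal complement of $(g_+\eps(r+s),\,g_-c_-)$. It does nothing if $g_+=g_-=0$. Otherwise, with $a=(g_+^2+g_-^2)/(2\eps^2g_+^2+g_-^2)$, it acts by
\[
g_+\leftarrow(1-2\eps^2a)g_+,\qquad g_-\leftarrow(1-a)g_-,\qquad y_\pm\leftarrow y_\pm-\eps ag_\pm ,
\]
with the old values on the right. If $g_+g_-\ne0$, this replaces $g_-/g_+$ by $-g_+/g_-$, which is the zigzag of steepest descent studied by Akaike \cite{A}. A triple $r,f,f$ acts by $g_\pm\leftarrow g_\pm-\eps y_\pm$ and $y_\pm\leftarrow0$.

The state $(g_+,g_-,y_+,y_-)$ starts at $(\eps,0,1,\frac12)$. The first $c$ takes it to $(0,0,\frac12,\frac12)$, where $\|E_k\|^2\ge\frac12$. The first $r$ then takes it to $(-\frac\eps2,-\frac\eps2,0,0)$.

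We show by induction that $\eps/4\le|g_\pm|\le\eps$ through the remaining triples, of which there are at most $10^{-3}\eps^{-2}$. While these bounds hold, $a\le17$. A $c$-triple then changes $\log|g_+|$ by at most $68\eps^2$, preserves $\bigl|\log|g_-/g_+|\bigr|$, and changes $y_\pm$ by at most $17\eps^2$. The $r$-triples together therefore change each $g_\pm$ by at most $0.017\eps$, and each $\log|g_\pm|$ by at most $0.136$. Hence
\[
\bigl|\log|2g_+/\eps|\bigr|\le0.204,\qquad\bigl|\log|g_-/g_+|\bigr|\le0.272 .
\]
Since $0.476<\log2$, the induction closes.

After each of these triples $g_+=\eps(r+s)^TE_k(1)$, so $\|E_k\|^2\ge g_+^2/(2\eps^2)\ge\frac1{32}\ge\frac1{48}\|E_0\|^2$. Monotonicity covers the times inside a triple.
\end{proof}

\section{Conclusion}\label{sec:con}

Minimal residual momentum never worsens a single step of tensor randomized average block coordinate descent, yet it can multiply the number of iterations by $\kappa^{1-o(1)}$ with high probability. The exponent one is optimal. A long step moves error into an almost invisible direction, and the scalar parameters shared by the Fourier slices prevent that step from being undone. With tubal parameters and random restarts, both the linear bound and a condition-free bound hold.

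These are worst-case results in exact arithmetic, and they do not contradict the gains reported in \cite{JKY} for Gaussian tensors. The power of the logarithm in Theorem \ref{thm:main} is large and has not been optimized. We have not determined whether it can be removed while keeping probability close to one.

\begin{thebibliography}{99}
\bibitem{A} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, \emph{Ann. Inst. Statist. Math.} 11 (1959), 1--16.
\bibitem{EMWSS} I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry, How catastrophic can catastrophic forgetting be in linear regression?, COLT 2022, arXiv:2205.09588.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, \emph{Math. Program.} (2025).
\bibitem{JKY} L.-L. Ji, N.-H. Ke and J.-F. Yin, Randomized average block coordinate descent method with heavy-ball momentum for tensor least squares problem under the t-product, arXiv:2609.14516 (2026).
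\bibitem{KNJK} R. Kidambi, P. Netrapalli, P. Jain and S. M. Kakade, On the insufficiency of existing momentum schemes for stochastic optimization, ICLR 2018.
\bibitem{KBHH} M. E. Kilmer, K. Braman, N. Hao and R. C. Hoover, Third-order tensors as operators on matrices: a theoretical and computational framework with applications in imaging, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013), 148--172.
\bibitem{KM} M. E. Kilmer and C. D. Martin, Factorization strategies for third-order tensors, \emph{Linear Algebra Appl.} 435 (2011), 641--658.
\bibitem{KL} A. V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 1267--1280.
\bibitem{LL} D. Leventhal and A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, \emph{Math. Oper. Res.} 35 (2010), 641--654.
\bibitem{LR} N. Loizou and P. Richt\'arik, Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods, \emph{Comput. Optim. Appl.} 77 (2020), 653--710.
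\bibitem{LX} Z. Lu and L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, \emph{Math. Program.} 152 (2015), 615--642.
\bibitem{MZ} J. Ma and J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656 (2026).
\bibitem{NW} D. Needell and R. Ward, Two-subspace projection method for coherent overdetermined systems, \emph{J. Fourier Anal. Appl.} 19 (2013), 256--269.
\bibitem{N04} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{N12} Y. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, \emph{SIAM J. Optim.} 22 (2012), 341--362.
\bibitem{P} B. T. Polyak, Some methods of speeding up the convergence of iteration methods, \emph{USSR Comput. Math. Math. Phys.} 4 (1964), 1--17.
\bibitem{ZCHX} Y. Zeng, J.-F. Cai, D. Han and J. Xie, Randomized conjugate gradient least squares, arXiv:2605.25034 (2026).
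\bibitem{ZHSX} Y. Zeng, D. Han, Y. Su and J. Xie, On adaptive stochastic heavy ball momentum for solving linear systems, \emph{SIAM J. Matrix Anal. Appl.} 45 (2024), 1259--1286.
\end{thebibliography}

\end{document}
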